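# Variable importance for treatment effects without complete cases: the minimax price of missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drop-and-relearn importance measures tell which covariates drive the heterogeneity of a treatment effect. They adjust for all confounders at once, but complete records become exponentially rare when many covariates have missing values. We show that complete records are not needed. We consider an arbitrary distribution of $p$ covariates, regression functions given by tree ensembles of bounded variation and unrestricted depth, and values missing completely at random under an unknown, arbitrarily dependent mechanism. For every such mechanism, we bound the minimax risk for the importances of all groups of variables from above and below by the value of one convex program. The bounds agree up to a factor $\sqrt{\log n}$ whenever a fixed fraction of the covariates is always recorded. A single estimator attains the upper bound for all mechanisms and comes with simultaneous finite-sample confidence intervals. When entries are observed independently with probability $q$, the minimax rate is $\sqrt{p/n}$ for $q>1/2$, exactly as with complete data, and $(p/n)^{q/(2-2q)}$ up to logarithms for $q\le 1/2$.

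## 1 Introduction

### 1.1 Context and Objectives

The importance of a group of covariates for treatment effect heterogeneity is the share of the variance of the effect that is lost when the group is removed (Hines et al., 2022). Bénard and Josse (2023) estimate it by retraining causal forests, and prove consistency for complete data. They discard incomplete rows or columns in both of their case studies, and name missing values as their first open problem. The difficulty is a harsher form of the one they solve. They can drop a confounder because the data have first been centered with all covariates, whereas a missing value removes the confounder before any centering is possible.

The usual remedies do not settle the question. Treating "missing" as an extra category changes the target, and requires unconfoundedness given the recorded values alone (Mayer et al., 2020). Imputation requires a correct model of the covariates; Golchian and Wright (2025) document its biases for importance measures. Weighting and its efficient refinements (Robins et al., 1994; Berrett, 2024) rely on a positive share of complete records. With 100 covariates, each missing independently 20% of the time, that share is $2\cdot10^{-10}$.

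The closest mathematical work is on lossy population recovery, where the probabilities of binary strings are estimated from samples whose bits are erased independently at a known rate (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy et al. (2017) found the optimal rate and its transition at one half; see also De et al. (2017). Polyanskiy and Wu (2019), building on Donoho and Liu (1991) and Juditsky and Nemirovski (2009), characterize by duality the risk for one linear functional observed through a known channel. We use these ideas. Our problem differs in that the channel is unknown and has $2^p-1$ parameters, the covariates may be continuous, and the target consists of $2^p$ nonlinear causal functionals.

**Contributions.** Section 2 attaches a function $\omega_\lambda$ to each missingness mechanism $\lambda$, and builds an importance estimate that uses no knowledge of $\lambda$. Theorems 1 and 2 in Section 3 show that $\omega_\lambda$ governs the minimax risk for every $\lambda$. Theorem 3 gives explicit rates for a wide class of dependent mechanisms, where a sample size linear in $p$ is necessary and sufficient. Theorem 4 lets missingness depend on the data. Section 4 gives examples, and all proofs are in Appendix A. The results concern statistical limits: our algorithm does not run in time polynomial in $p$.

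### 1.2 Definitions

Let $P$ be the law of the covariates $X\in[0,1]^p$, the treatment $W\in\{0,1\}$, and the outcome $Y=Y(W)\in[-1,1]$. Write $[p]=\{1,\dots,p\}$, and let $M\subset[p]$ be the set of recorded covariates, called the mask. We observe $n$ independent copies of $(M,X^{(M)},W,Y)$.

**Assumption 1.** The potential outcomes $(Y(0),Y(1))$ are independent of $W$ given the complete vector $X$.

**Assumption 2.** The mask $M$ is independent of $(X,W,Y)$. Its law $\lambda$ is arbitrary.

Set $\pi_w(X)=\mathbb P(W=w\mid X)$ and $\mu_w(X)=\mathbb E[Y\mid X,W=w]$. Under Assumption 1, which is in force throughout, the conditional treatment effect is $\tau=\mu_1-\mu_0$. For $J\subset[p]$, let $X^{(-J)}$ be $X$ without the coordinates in $J$, and define
$$\theta_J=\mathbb E[\tau(X)\mid X^{(-J)}],\qquad s_J=\mathbb E[\theta_J^2],\qquad \mathrm I^{(J)}=\frac{\mathbb E[(\tau-\theta_J)^2]}{\mathbb V[\tau]}=\frac{s_\emptyset-s_J}{s_\emptyset-s_{[p]}}.$$
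This is the group importance of Bénard and Josse (2023).

Some structure is necessary. If the effect involves the parity of $p$ independent fair bits, no incomplete record carries information about that term. We use the structure of tree ensembles. A *box* $A$ is a list of $p$ intervals $A^{(j)}\subset[0,1]$, possibly empty, and $\mathbb 1_A$ is the indicator of their product. Let
$$\mathcal F_B=\Big\{\sum_k c_k\mathbb 1_{A_k}:\ \text{the sum is finite and }\sum_k|c_k|\le B\Big\},$$
and let $\mathcal F_B^{(-J)}$ be the subclass built from boxes with $A^{(j)}=[0,1]$ for $j\in J$.

**Assumption 3.** The functions $\mu_0,\mu_1,1/\pi_0,1/\pi_1$ lie in the $L^2(P)$-closure of $\mathcal F_B$, and each $\theta_J$ lies in the closure of $\mathcal F_B^{(-J)}$.

There is no constraint on the depth or number of trees, or on the number of active variables. For suitable $B$, the closure contains the bounded-variation functions of Benkeser and van der Laan (2016). Since a product of elements of $\mathcal F_B$ and $\mathcal F_{B'}$ lies in $\mathcal F_{BB'}$, it also contains $1/\pi_w$ when the log-odds of treatment is a tree ensemble. For independent covariates, the condition on all $\theta_J$ follows from the one on $\theta_\emptyset=\tau$.

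Fix $B\ge4$ and $0<v\le1/16$. Let $\mathcal P$ be the set of laws satisfying Assumption 3 and $\mathbb V[\tau]\ge v$. The minimax risk is
$$\mathcal R_n(\lambda)=\inf_{\hat{\mathrm I}}\ \sup_{P\in\mathcal P}\ \mathbb E\max_{J\subset[p]}\big|\hat{\mathrm I}^{(J)}-\mathrm I^{(J)}\big|,$$
where the estimators in the infimum may know $\lambda$. The maximum over $J$ allows groups to be formed after looking at the data.

## 2 Variable Importance with Missing Values

### 2.1 The Price of a Missingness Mechanism

Let $S_A(x)=\{j:x^{(j)}\notin A^{(j)}\}$ be the set of constraints of $A$ that $x$ violates. Then $x\in A$ exactly when $S_A(x)=\emptyset$, and an incomplete record reveals $S_A(X)\cap M$. We therefore replace $\mathbb 1_A(X)$ by a signed weight $\psi(M,S_A(X)\cap M)$, and call $\psi$ a *kernel*.

**Definition 1.** With $M\sim\lambda$, let
$$b(\psi)=\max_{S\subset[p]}\big|\mathbb E\,\psi(M,S\cap M)-\mathbb 1_{S=\emptyset}\big|,\qquad \sigma(\psi)^2=\max_{S\subset[p]}\mathbb E\,\psi(M,S\cap M)^2.$$
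The *price* of $\lambda$ at noise level $t\ge0$ is
$$\omega_\lambda(t)=\inf_\psi\{b(\psi)+t\,\sigma(\psi)\}.$$

The price is nondecreasing and continuous at $0$, and $\omega_\lambda(at)\le a\,\omega_\lambda(t)$ for $a\ge1$. Taking $S=\emptyset$ gives $b+\sigma\ge1$, so $\omega_\lambda(t)\ge t$ for $t\le1$. With complete data, $\omega_\lambda(t)=t$ on $[0,1]$.

### 2.2 From Boxes to Importance Values

Write $W_1=W$, $W_0=1-W$, and $\mathcal G=\{W_0,W_1,W_0Y,W_1Y\}$. We compare two laws of $(X,W,Y)$ through
$$\Delta(P,Q)=\sup_{g\in\mathcal G,\ A}\big|\mathbb E_P[g\mathbb 1_A(X)]-\mathbb E_Q[g\mathbb 1_A(X)]\big|.$$
Given a finitely supported $Q$, we drop and relearn under $Q$. Let
$$\hat\mu_w\in\arg\min_{f\in\mathcal F_B}\mathbb E_Q[W_w(f^2-2Yf)],\qquad \hat\alpha_w\in\arg\min_{f\in\mathcal F_B}\mathbb E_Q[W_wf^2-2f].$$
The second problem is the Riesz regression of Chernozhukov et al. (2021), and targets $1/\pi_w$. Using the doubly robust score $\Gamma=\sum_w(2w-1)\{\hat\mu_w+W_w\hat\alpha_w(Y-\hat\mu_w)\}$, set
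$$\hat s_J=\max_{f\in\mathcal F_B^{(-J)}}\mathbb E_Q[2\Gamma f-f^2],\qquad \hat V=\hat s_\emptyset-\hat s_{[p]},\qquad \hat{\mathrm I}^{(J)}=\frac{\hat s_\emptyset-\hat s_J}{\hat V},\tag{1}$$
with $0/0=0$. The optima exist because $Q$ has finite support. The classes are nested, so $\hat{\mathrm I}^{(J)}\in[0,1]$.

**Proposition 1.** *Suppose $1/\pi_0,1/\pi_1\in L^2(P)$. Let $a_\mu$ and $a_\pi$ bound the $L^2(P)$-distances from the $\mu_w$ and the $1/\pi_w$ to $\mathcal F_B$. Let $a_J$ be the distance from $\theta_J$ to $\mathcal F_B^{(-J)}$, and let $\Delta=\Delta(P,Q)$. Then*
$$|\hat s_J-s_J|\le a_J^2+18B^3\Delta+4B\sqrt{(a_\mu^2+6B^2\Delta)(a_\pi^2+10B^2\Delta)}.$$
*Under Assumption 3, $|\mathbb E_Q\Gamma-\mathbb E\tau|\le24B^2\Delta$. If also $\mathbb V[\tau]>0$, then for all $J$,*
$$\max(\mathbb V[\tau],\hat V)\,\big|\hat{\mathrm I}^{(J)}-\mathrm I^{(J)}\big|\le100B^3\Delta.$$

The first bound quantifies departures from Assumption 3. It also shows that, for a given group $J$, only $\theta_\emptyset$ and $\theta_J$ need to satisfy the second part of that assumption.

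### 2.3 Variable Importance Algorithm

It remains to find a law $Q$ close to $P$. The optimal kernel depends on $\lambda$, which in general cannot be learned from fewer than exponentially many masks. However, under Assumption 2, the weights only have to balance the masks that actually occurred.

Give each row its own function $\psi_i$ on the subsets of $M_i$. With $t_n=\sqrt{p\log(en)/n}$, define
$$b_n(\psi)=\max_S\Big|\frac1n\sum_i\psi_i(S\cap M_i)-\mathbb 1_{S=\emptyset}\Big|,\qquad\sigma_n(\psi)^2=\max_S\frac1n\sum_i\psi_i(S\cap M_i)^2,$$
$$\rho(\psi)=b_n(\psi)+t_n\sigma_n(\psi)+t_n^2\max_i\|\psi_i\|_\infty.$$

**Algorithm 1.**

1. Using only the masks, minimize the convex function $\rho$. Call the minimizer $\psi$ and the minimum $\hat\rho$.
2. For $g\in\mathcal G$, with value $g_i$ on row $i$, set $\hat F(g,A)=\frac1n\sum_i g_i\,\psi_i(S_A(X_i)\cap M_i)$.
3. Find a law $Q$ minimizing $\sup_{g,A}|\hat F(g,A)-\mathbb E_Q[g\mathbb 1_A]|$.
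4. Return the estimates (1).

In Step 3, we restrict $Y$ to $\{-1,1\}$. We restrict each covariate to the grid formed by $0$, $1$, its recorded values, and the midpoints between consecutive ones among these. This step is then a finite linear program.

## 3 Theoretical Properties

The computable number $\hat\rho$ bounds the error, and is on average of the order of the price or smaller.

**Theorem 1.** *Suppose that Assumption 2 holds, $P\in\mathcal P$, and $t_n\le1$. Conditionally on the masks, with probability at least $1-1/n$, we have $\Delta(P,Q)\le20\hat\rho$, and hence*
$$\max(\mathbb V[\tau],\hat V)\,\big|\hat{\mathrm I}^{(J)}-\mathrm I^{(J)}\big|\le2000B^3\hat\rho\qquad\text{for all }J\subset[p].$$
*Moreover, $\mathbb E\hat\rho\le C\omega_\lambda(t_n)$ and*
$$\mathbb E\max_J\big|\hat{\mathrm I}^{(J)}-\mathrm I^{(J)}\big|\le CB^3v^{-1}\,\omega_\lambda(t_n),$$
*where $C$ is universal. The bounds on $\Delta(P,Q)$ and $\mathbb E\hat\rho$ hold for every law $P$.*

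The intervals $\hat{\mathrm I}^{(J)}\pm2000B^3\hat\rho/\hat V$ therefore cover all $2^p$ importances simultaneously, including the null ones. By Proposition 1, the average treatment effect is also estimated at rate $\omega_\lambda(t_n)$.

The price cannot be avoided, even when $\lambda$ is known. For $K\subset[p]$, let $\lambda^{(-K)}$ be the law of $M\setminus K$, viewed as a mechanism on $[p]\setminus K$.

**Theorem 2.** *There is a universal $c>0$ such that the following hold for $2\le p\le n$ and every $\lambda$.*

*(i) The minimax risk over $\mathcal P$ for the single importance $\mathrm I^{(\{1\})}$ is at least $c\,\omega_\lambda(n^{-1/2})$. The same holds for $\mathbb E\tau$ over the laws satisfying Assumption 3.*

*(ii) For every $K\subsetneq[p]$ with $|K|\ge2$,*
$$\mathcal R_n(\lambda)\ge c\,\omega_{\lambda^{(-K)}}\big(\sqrt{|K|/n}\big).$$
*If the covariates in $K$ are always recorded, then $\omega_{\lambda^{(-K)}}\ge\omega_\lambda$.*

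The lower bounds for importances already hold in randomized trials. Together, Theorems 1 and 2 give the main result. If a fixed fraction of the covariates is always recorded, then **whatever the law of the mask on the others**,
$$c\,\omega_\lambda\big(\sqrt{p/n}\big)\ \le\ \mathcal R_n(\lambda)\ \le\ C\sqrt{\log(en)}\ \omega_\lambda\big(\sqrt{p/n}\big),$$
with constants depending only on $B$, $v$, and that fraction.

We now turn to explicit rates, which do not require any covariate to be always recorded. Let $R$ be a random subset of $[p]$ containing each index independently with probability $q\in(0,1]$.

**Assumption 4.** For some $c_0\in(0,1]$, we have $\mathbb P(M\in\mathcal U)\ge c_0\,\mathbb P(R\in\mathcal U)$ for every family $\mathcal U$ of subsets that is closed under taking supersets.

For $q=1$, this is the classical requirement that complete records have probability at least $c_0$. For general $q$, it holds when each covariate is recorded with probability at least $q$ given which of the previous ones are recorded. It is enough that a subpopulation of proportion $c_0$ behaves in this way. For $0<t\le1$, let
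$$\varepsilon_q(t)=\begin{cases}t,&q>1/2,\\ t^{q/(1-q)}\log^2(e/t),&q\le1/2.\end{cases}$$

**Theorem 3.** *Let $4\le p\le n$. The constants below depend only on $q,c_0,B,v$.*

*(i) Under Assumptions 2 and 4, $\mathcal R_n(\lambda)\le C\varepsilon_q(\sqrt{p/n})$. This is attained by a variant of Algorithm 1 that uses no knowledge of $\lambda$, $q$, or $c_0$.*

*(ii) For every $\lambda$, including complete data, $\mathcal R_n(\lambda)\ge c\sqrt{p/n}$.*

*(iii) If $M$ is distributed as $R$, with $q<1/2$ and $p\ge C\log^3(en/p)$, then*
$$\mathcal R_n(\lambda)\ge c\,(p/n)^{q/(2-2q)}\log^{-9}(en/p).$$

For $q>1/2$, missing values thus cost only a constant factor, uniformly in the dimension. For every fixed $q>0$, uniform consistency is possible if and only if $p/n\to0$. In comparison, about $q^{-p}$ observations are needed to see one complete record under independent missingness.

Finally, Assumption 2 can be traded for approximate knowledge of the mechanism.

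**Theorem 4.** *Let $q_j\in[q,1]$ be known functions of $W$, $Y$, $M\cap[j-1]$, the recorded values among the first $j-1$ covariates, and $X^{(j)}$. Instead of Assumption 2, suppose that*
$$\Big|\frac{\mathbb P(j\in M\mid X,W,Y,M\cap[j-1])}{q_j}-1\Big|\le\eta\qquad\text{for all }j.$$
*If $t=\sqrt{p/n}+\eta\le1$, an estimator depending on $q$, $\eta$, and the $q_j$ satisfies $\mathbb E\max_J|\hat{\mathrm I}^{(J)}-\mathrm I^{(J)}|\le C\varepsilon_q(t)$ on $\mathcal P$, with $C=C(q,B,v)$.*

The true mechanism may depend on unrecorded values, and the errors $\eta$ do not accumulate over the $p$ covariates.

## 4 Examples

**Missing as a category.** In a randomized trial, let $X^{(1)},X^{(2)}$ be fair bits with correlation $\kappa$, and let $\tau=X^{(1)}$. Suppose $X^{(2)}$ is always recorded and $X^{(1)}$ is recorded with probability $q$. The effect given the recorded data has variance $(q+(1-q)\kappa^2)/4$. Dropping $X^{(1)}$ loses $q(1-\kappa^2)/4$, and dropping $X^{(2)}$ loses $(1-q)\kappa^2/4$. For $\kappa=0.9$ and $q=0.8$, the variable that does not modify the effect is ranked first, even with infinite data.

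**Independent missingness.** With $r=(1-q)/q$, the kernel $\psi(M,T)=(-r)^{|T|}$ of Dvir et al. (2012) has no bias, and is bounded by one when $q\ge1/2$. For a tree that splits on distinct variables along each branch, it is a simple routing rule. A record that lacks the split variable goes to both children with its current weight. Otherwise, it goes to its own child with that weight, and to the other child with the weight multiplied by $-r$.

**No complete record at all.** As $n\to\infty$, Theorems 1 and 2 show that $\mathcal R_n(\lambda)$ is of order $\omega_\lambda(0)$, with constants free of $p$ and $\lambda$. Suppose each individual records $k<p$ covariates chosen uniformly at random. The functions $S\mapsto\mathbb E\psi(M,S\cap M)$ are then exactly the polynomials of degree at most $k$ in the indicator vector of $S$. The degree needed to approximate $\mathbb 1_{S=\emptyset}$ uniformly within $\delta\in[2^{-p},1/3]$ is of order $\sqrt{p\log(1/\delta)}$ (Buhrman et al., 1999). The irreducible error therefore vanishes as $p\to\infty$ if and only if $k/\sqrt p\to\infty$. This is the threshold of approximate inclusion–exclusion (Linial and Nisan, 1990).

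## 5 Conclusion

For tree-structured models, confounding can be removed and heterogeneity attributed to covariates without complete records or an imputation model. The attainable accuracy is governed by the price $\omega_\lambda$, and can be certified from the pattern of missing entries.

Several questions remain open. We have not given an efficient implementation, and our constants are far from optimal. The lower bounds use dependent categorical covariates, so faster rates may hold for restricted covariate distributions. Finally, the dependence on $p$ is shown to be sharp for all groups together, but not for one prespecified variable.

## Appendix A. Proofs of Proposition 1 and Theorems 1–4

We use Bernstein's inequality, the associated maximal inequalities, symmetrization, and contraction as in Boucheron et al. (2013).

### Proof of Proposition 1

For $f\in\mathcal F_{B'}$ and $g\in\mathcal G$, replacing $P$ by $Q$ changes $\mathbb E[gf]$ by at most $B'\Delta$, and $\mathbb E[f]$ by at most $2B'\Delta$. Since products of box indicators are box indicators, the criteria defining $\hat\mu_w$ and $\hat\alpha_w$ change by at most $3B^2\Delta$ and $5B^2\Delta$, uniformly on $\mathcal F_B$. Under $P$, these criteria equal $\mathbb E[\pi_w(f-\mu_w)^2]$ and $\mathbb E[\pi_w(f-1/\pi_w)^2]$ up to additive constants. Hence
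$$\mathbb E_P[\pi_w(\hat\mu_w-\mu_w)^2]\le a_\mu^2+6B^2\Delta,\qquad\mathbb E_P[\pi_w(\hat\alpha_w-1/\pi_w)^2]\le a_\pi^2+10B^2\Delta.$$
Next,
$$\mathbb E_P[\Gamma\mid X]-\tau=\sum_w(2w-1)\,\pi_w(\hat\mu_w-\mu_w)(1/\pi_w-\hat\alpha_w).$$
By Cauchy–Schwarz, its $L^1(P)$ norm is at most $\beta=2\sqrt{(a_\mu^2+6B^2\Delta)(a_\pi^2+10B^2\Delta)}$.

Let $f\in\mathcal F_B^{(-J)}$. Replacing $P$ by $Q$ changes $\mathbb E[\Gamma f]$ by at most $(4B^2+2B^2+2B^3)\Delta\le8B^3\Delta$, and $\mathbb E[f^2]$ by at most $2B^2\Delta$. Since $|f|\le B$, the quantity $\mathbb E_Q[2\Gamma f-f^2]$ is within $18B^3\Delta+2B\beta$ of
$$\mathbb E_P[2\tau f-f^2]=s_J-\|f-\theta_J\|_{L^2(P)}^2.$$
Maximizing over $f$ proves the first claim.

Under Assumption 3, $\beta\le16B^2\Delta$. Thus $|\mathbb E_Q\Gamma-\mathbb E\tau|\le\beta+8B^2\Delta\le24B^2\Delta$, and $e_J=\hat s_J-s_J$ satisfies $|e_J|\le50B^3\Delta$. The last claim follows from the identities
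$$\mathbb V[\tau](\hat{\mathrm I}^{(J)}-\mathrm I^{(J)})=(1-\hat{\mathrm I}^{(J)})e_\emptyset+\hat{\mathrm I}^{(J)}e_{[p]}-e_J,$$
$$\hat V(\hat{\mathrm I}^{(J)}-\mathrm I^{(J)})=(1-\mathrm I^{(J)})e_\emptyset+\mathrm I^{(J)}e_{[p]}-e_J.\qquad\square$$

### Proof of Theorem 1

*Step 1: projection.* Let $Z=\sup_{g,A}|\hat F(g,A)-\mathbb E_P[g\mathbb 1_A]|$. Transform $P$ by sending each covariate value that lies in an open gap between the recorded values, $0$, and $1$ to the midpoint of that gap. Also replace $Y$ by a random sign with conditional mean $Y$.

The covariate map is monotone in each coordinate and fixes the recorded values. The preimage of a box is therefore a box with the same value of $\hat F$. So the transformed law has criterion at most $Z$ in Step 3 of the algorithm, and the triangle inequality gives
$$\Delta(P,Q)\le2Z.\tag{2}$$
This holds for any choice of the $\psi_i$.

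*Step 2: deviations.* Condition on the masks. The $\psi_i$ are then fixed, and the complete observations are still i.i.d. with law $P$. The mean of $\hat F(g,A)$ is
$$\mathbb E_P\Big[g\cdot\frac1n\sum_i\psi_i(S_A(X)\cap M_i)\Big],$$
which is within $b_n(\psi)$ of $\mathbb E_P[g\mathbb 1_A]$. In the same way, the second moments of its $n$ summands add up to at most $n\sigma_n(\psi)^2$.

Using quantiles of $P$, partition each coordinate into at most $2n^4+1$ cells, each a point or an open interval of mass at most $n^{-4}$. A *grid box* has sides that are unions of consecutive cells. There are at most $(3n^4)^{2p}$ grid boxes. Apply Bernstein's inequality with exponent $11nt_n^2$, and take a union bound over grid boxes and $g\in\mathcal G$. With probability at least $1-1/(2n)$, all the corresponding errors are at most
$$b_n(\psi)+\sqrt{22}\,t_n\sigma_n(\psi)+\tfrac{22}3t_n^2\max_i\|\psi_i\|_\infty\le8\hat\rho.$$

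Since $p\le n$, with probability at least $1-1/(2n)$ no open cell contains two observations. On that event, consider any box $A$. Each side cuts at most two open cells. Include such a cell if it contains an observation lying in that side, and exclude it otherwise. This gives a grid box with the same sets $S_A(X_i)$, which differs from $A$ on a set of mass at most $2pn^{-4}$.

Taking $S=\emptyset$ shows that $\hat\rho\ge t_n\ge pn^{-4}$. Hence $Z\le10\hat\rho$ with probability at least $1-1/n$. The first claim follows from (2) and Proposition 1.

*Step 3: comparison with the price.* Take any kernel, with bias $b$ and $\sigma=\sigma(\psi)$, and clip it at $\pm U$, where $U=\sigma/t_n$. Since $(|x|-U)_+\le x^2/U$, the bias grows by at most $t_n\sigma$; the case $\sigma=0$ is trivial. Use the clipped kernel to define $\psi_i=\psi(M_i,\cdot)$.

Apply Bernstein's maximal inequality over the $2^p$ sets $S$, first to $\psi$ and then to $\psi^2$. This gives
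$$\mathbb E\,b_n\le b+t_n\sigma+C(t_n\sigma+t_n^2U),\qquad\mathbb E\,\sigma_n^2\le\sigma^2+C(t_nU\sigma+t_n^2U^2).$$
Thus $\mathbb E\hat\rho\le C(b+t_n\sigma)$, and we take the infimum over kernels. Finally, the importance error is at most one on the exceptional event, whose probability is at most $1/n\le\omega_\lambda(t_n)$. $\square$

### Proof of Theorem 2

For a signed measure $\nu$ on subsets $S$, let $\tilde\nu$ be the image of $\lambda\otimes\nu$ under $(M,S)\mapsto(M,S\cap M)$. The following lemma is a version of the duality of Polyanskiy and Wu (2019).

**Lemma 1.** *For every mechanism $\lambda$ on a nonempty set and every $t\in(0,1]$, there are laws $Q_+,Q_-$ on its subsets such that $w_\pm=Q_\pm(\emptyset)\ge1/2$ and*
$$w_+-w_-\ge\frac{\omega_\lambda(t)}{16},\qquad\sum\frac{(\tilde Q_+-\tilde Q_-)^2}{\tilde Q_\pm}\le t^2.$$

*Proof.* Write $\omega=\omega_\lambda(t)$. With $\|\nu\|_1\le1$ and $\Lambda$ a probability measure,
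$$\omega=\inf_\psi\max_{\nu,\Lambda}\Big\{\nu(\emptyset)-\int\psi\,d\tilde\nu+t\|\psi\|_{L^2(\tilde\Lambda)}\Big\}.$$
The bracket is continuous, convex in $\psi$, and concave in $(\nu,\Lambda)$, which ranges over a compact convex set. By the minimax theorem, some $(\nu,\Lambda)$ makes it at least $\omega$ for all $\psi$. Homogeneity in $\psi$ then gives $\nu(\emptyset)\ge\omega$ and $\sum\tilde\nu^2/\tilde\Lambda\le t^2$. In particular, the total mass $a$ of $\nu$ satisfies $|a|\le t$.

If $\omega\ge2t$, set $\nu'=\nu-a\Lambda$. Otherwise, choose $S_0\ne\emptyset$, set $\nu'=t(\delta_\emptyset-\delta_{S_0})/2$, and replace $\Lambda$ by $(\delta_\emptyset+\delta_{S_0})/2$. In both cases $\nu'$ has mass zero, $\|\nu'\|_1\le2$, and $\nu'(\emptyset)\ge\omega/4$. Also $\sum(\tilde\nu')^2/\tilde\Lambda\le t^2$, by centering in the first case and by Jensen's inequality in the second. The laws
$$Q_\pm=\Big(\frac34-\frac{\|\nu'\|_1}8\Big)\delta_\emptyset+\frac\Lambda4+\frac{|\nu'|\pm\nu'}8$$
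satisfy $Q_\pm\ge\delta_\emptyset/2+\Lambda/4$ and $Q_+-Q_-=\nu'/4$, which proves the lemma. $\square$

*A family of trials.* Fix a set of labels $K\subset[p]$. For each $\ell\in K$, let $Q_\ell$ be a law on subsets of $[p]$ with $w_\ell=Q_\ell(\emptyset)\ge1/2$. We use at most two distinct laws.

Draw $\ell$ uniformly in $K$, then $S\sim Q_\ell$, and independently a fair sign $\xi$ and a fair bit $W$. Set $X^{(j)}=0$ for $j\in S$. For $j\notin S$, set $X^{(j)}=1/3$ if $j\neq\ell$, and $X^{(j)}=(5+\xi)/6$ if $j=\ell$. Let $Y\in\{-1,1\}$ have conditional mean $W\tau$, where
$$\tau=\frac{\xi\,\mathbb 1_{S=\emptyset}}{4w_\ell}.$$
This is a function of $X$.

Put $w_{\ell,J}=Q_\ell(S\subset J)$. The vector $X^{(-J)}$ reveals whether $S\subset J$. On that event, it reveals $(\ell,\xi)$ if $\ell\notin J$, and nothing about $\xi$ otherwise. Therefore
$$\theta_J=\frac{\xi\,\mathbb 1_{\ell\notin J}\mathbb 1_{S\subset J}}{4w_{\ell,J}},\qquad s_J=\frac1{16|K|}\sum_{\ell\in K\setminus J}\frac1{w_{\ell,J}}.\tag{3}$$

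For $T\subset K\setminus J$, the variable $\xi\,\mathbb 1_{\ell\in T}\mathbb 1_{S\subset J}$ equals
$$\mathbb 1\{X^{(j)}>0\ \forall j\notin J\}\Big(1-2\cdot\mathbb 1\{X^{(j)}\le\tfrac23\ \forall j\in T\}+\mathbb 1\{X^{(j)}\le\tfrac13\ \forall j\in T\}\Big),$$
which lies in $\mathcal F_4^{(-J)}$. Each $\theta_J$ combines at most two such functions with coefficients at most $1/2$, so it lies in $\mathcal F_4^{(-J)}$ too. Moreover, $\mu_0=0$, $\mu_1=\tau$, $1/\pi_w=2$, and $\mathbb V[\tau]\ge1/16$. The law thus belongs to $\mathcal P$.

An incomplete record is a function of $(\ell,\xi,W,Y,M,S\cap M)$, whose mass at $(\ell,\xi,w,y,m,T)$ is
$$\frac1{8|K|}\Big[\tilde Q_\ell(m,T)+\tfrac14\lambda(m)\,\xi wy\,\mathbb 1_{T=\emptyset}\Big].$$
The second term does not depend on $Q_\ell$, and the bracket is at least $\tilde Q_\ell(m,T)/2$. So each label that is switched between the two laws of Lemma 1 contributes at most $2t^2/|K|$ to the $\chi^2$-divergence.

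In each comparison below, the divergence for one record is at most $1/(2n)$. The total variation distance between the two samples is then at most $\frac12(e^{1/2}-1)^{1/2}\le\frac12$.

*Proof of (i).* Take $t^2=1/(4n)$, $K=\{1,2\}$, $Q_1=Q_\pm$, and $Q_2=\delta_\emptyset$. By (3), $\mathrm I^{(\{1\})}=1/(1+w_\pm)$. The two values differ by at least $(w_+-w_-)/4$, and Le Cam's two-point bound applies.

For $\mathbb E\tau$, let $X$ be the indicator vector of $S$, and give $(S,w,y)$, with $y=\pm1$, the mass
$$\tfrac14\big[Q_\pm(S)+\tfrac18(2w-1+y)\mathbb 1_{S=\emptyset}\big].$$
For $S\neq\emptyset$, we have $\mu_w=0$ and $1/\pi_w=2$. For $S=\emptyset$, we have $\mu_1=1/(8w_\pm+1)$, $\mu_0=1/(8w_\pm-1)$, and $1/\pi_w\in[8/5,8/3]$. Each $\theta_J$ is a multiple of $\mathbb 1_{S\subset J}$ with coefficient in $[-1,1]$, so Assumption 3 holds. As above, the divergence for one record is at most $2t^2$. Finally, $\mathbb E\tau=-2w_\pm/(64w_\pm^2-1)$, whose derivative in $w_\pm$ is at least $1/32$ on $[1/2,1]$. Le Cam's bound applies again.

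*Proof of (ii).* Let $k=\lfloor|K|/2\rfloor$ and $t^2=k/(4n)$. Apply Lemma 1 to $\lambda^{(-K)}$, so that $S$ never meets $K$. Use as labels $k$ disjoint pairs in $K$. For $\epsilon\in\{-,+\}^k$, give the laws $Q_{\epsilon_a}$ and $Q_{-\epsilon_a}$ to the two labels of pair $a$. For a set $J$ of labels, (3) gives
$$\mathrm I^{(J)}=\frac{\sum_{\ell\in J}w_\ell^{-1}}{k(w_+^{-1}+w_-^{-1})}.$$

Suppose that $\epsilon$ and $\epsilon'$ differ in $h$ places. Let $J$ consist of the labels that carry $Q_-$ under $\epsilon$ and $Q_+$ under $\epsilon'$. The two values of $\mathrm I^{(J)}$ then differ by at least $h(w_+-w_-)/(2k)$. Neighboring sign vectors have divergence at most $2t^2/k=1/(2n)$. Assouad's lemma gives $\mathcal R_n(\lambda)\ge(w_+-w_-)/16$, which proves the bound.

If $K$ is always recorded, a kernel $\psi$ for $\lambda^{(-K)}$ yields the kernel $\psi(M\setminus K,T\setminus K)\mathbb 1_{T\cap K=\emptyset}$ for $\lambda$, with the same $b$ and $\sigma$. $\square$

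### Proof of Theorem 3

For $\phi:\{0,\dots,p\}\to\mathbb R$, extended by zero, define
$$\|\phi\|_*=\sum_l(l+1)|\phi(l)|,\qquad b_q(\phi)=\max_{k\le p}\big|\mathbb E\phi(\mathrm{Bin}(k,q))-\mathbb 1_{k=0}\big|.$$
Recall that $r=(1-q)/q$.

**Lemma 2.** *For $0<t\le1$, some $\phi$ satisfies $b_q(\phi)+t\|\phi\|_*\le C_q\,\varepsilon_q(t)$.*

*Proof.* If $q>1/2$, then $\phi(l)=(-r)^l$ has no bias and $\|\phi\|_*\le(1-r)^{-2}$.

For $q\le1/2$, we use the following result of Polyanskiy et al. (2017, equations (16)–(20) and Proposition 9). For every $q'<1/2$ and every $p$, some $g$ satisfies $b_{q'}(g)+t\|g\|_\infty\le t^{q'/(1-q')}$.

Take $L=2\log(e/t)$, $\gamma=1-1/L$, $q'=q\gamma/(1-q+q\gamma)$, and $\phi(l)=\gamma^lg(l)$. Then
$$\mathbb E\phi(\mathrm{Bin}(k,q))=(1-q+q\gamma)^k\,\mathbb Eg(\mathrm{Bin}(k,q')),$$
so $b_q(\phi)\le b_{q'}(g)$. Moreover, $\|\phi\|_*\le L^2\|g\|_\infty$ and $t^{q'/(1-q')}=t^{\gamma/r}\le e\,t^{1/r}$. $\square$

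The next lemma removes the factor $\log n$ of Theorem 1. It shows that boxes which tolerate a few violated constraints still have VC dimension linear in $p$.

**Lemma 3.** *Let $(g_i,X_i,R_i)$ be independent, with $|g_i|\le1$ and $R_i\subset[p]$. Put $N_i(A)=|S_A(X_i)\cap R_i|$. Then, for a universal $C$,*
$$\mathbb E\sup_A\Big|\frac1n\sum_i\big(g_i\phi(N_i(A))-\mathbb E[g_i\phi(N_i(A))]\big)\Big|\le C\|\phi\|_*\sqrt{p/n}.$$

*Proof.* Fix the data and $l\ge0$. We first show that the sets $\{i:N_i(A)\le l\}$ form a class of VC dimension at most $34(l+1)p$.

Suppose that $m$ rows are shattered. For each $j$, list those with $j\in R_i$ twice, in increasing and in decreasing order of $X_i^{(j)}$. The rows that violate $A^{(j)}$ on the left form a prefix of the first list, and those that violate it on the right form a prefix of the second. For an empty side, we count all violations on the left. The $2p$ prefix lengths $u_a$ determine every $N_i(A)$.

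Let $T$ be a uniformly random subset of the $m$ rows. Let $T_a(u)$ count its members among the first $u$ entries of list $a$, and put $Z_a=\max_{u\ge0}\{u-4T_a(u)\}$. Since $\frac12\big(\frac32+(\frac23)^3\big)<1$, the process $(3/2)^{u-4T_a(u)}$ is a supermartingale. Hence $\mathbb P(Z_a\ge z)\le(2/3)^z$ and $\mathbb EZ_a\le2$. By Markov's inequality, at least $2^{m-1}$ subsets $T$ satisfy $\sum_aZ_a\le8p$.

For such a $T$, take a box with $T=\{i:N_i(A)\le l\}$. Then
$$\sum_au_a\le4\sum_aT_a(u_a)+8p=4\sum_{i\in T}N_i(A)+8p\le4lm+8p.$$
Distinct subsets give distinct vectors $(u_a)$. With $x=m/p$, it follows that
$$2^{m-1}\le\binom{4lm+10p}{2p}\le\big(e(l+1)(2x+5)\big)^{2p}.$$
For $x\ge34$, we have $1+2\log_2(e(2x+5))\le x/2$. Therefore $x\le\max\{34,4\log_2(l+1)\}\le34(l+1)$, as claimed.

A class of VC dimension $d$ has Rademacher average at most $C\sqrt{d/n}$. The lemma follows by symmetrization and contraction, after writing $\phi(N)=\sum_l\phi(l)(\mathbb 1_{N\le l}-\mathbb 1_{N\le l-1})$. $\square$

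*Proof of (i).* In Step 1 of Algorithm 1, restrict the kernels to $\psi_i(T)=z_i\phi(|T\cap R_i|)$, with $z_i\in\{0,1\}$ and $R_i\subset M_i$. Minimize
$$\rho'=b_n(\psi)+\|\phi\|_*\sqrt{p/n}$$
over $\phi$, the $z_i$, and the $R_i$. The minimizer depends only on the masks. Conditionally on them, the bias is at most $b_n(\psi)$ as before, so Lemma 3 gives $\mathbb EZ\le C\,\mathbb E\min\rho'$.

By Assumption 4, $M$ stochastically dominates the set that equals $R$ with probability $c_0$ and is empty otherwise. By the theorem of Strassen (1965), domination implies a coupling with inclusion. We can thus couple the masks with i.i.d. pairs $(z_i,R_i)$, where $z_i\sim\mathrm{Bernoulli}(c_0)$ is independent of $R_i\sim R$, and $R_i\subset M_i$ whenever $z_i=1$. When $z_i=0$, we reset $R_i$ to $\emptyset$.

This is a feasible point of the minimization. Use it with $\phi/c_0$, where $\phi$ comes from Lemma 2 with $t=\sqrt{p/n}$. Hoeffding's maximal inequality over the $2^p$ sets $S$ gives
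$$\mathbb E\min\rho'\le b_q(\phi)+Cc_0^{-1}\|\phi\|_*\sqrt{p/n}\le C\varepsilon_q\big(\sqrt{p/n}\big).$$
We conclude with (2) and Proposition 1.

*Proof of (ii) and (iii).* Apply Theorem 2(ii) with $|K|=\lfloor p/2\rfloor$. Claim (ii) follows from $\omega(t)\ge t$. Claim (iii) follows from the next lemma, which adapts the complex-analytic construction of Polyanskiy et al. (2017). $\square$

**Lemma 4.** *Suppose that at least $C_q\log^3(e/t)$ covariates are recorded independently with probability $q<1/2$. Then $\omega_\lambda(t)\ge c_q\,t^{1/r}\log^{-9}(e/t)$ for $0<t\le1$.*

*Proof.* Constants depend on $q$. Since $\omega_\lambda(t)\ge t$, we may assume that $t$ is small. If $\|\nu\|_1\le1$ and $\sum\tilde\nu^2/\tilde\Lambda\le t^2$ for a probability measure $\Lambda$, then Cauchy–Schwarz gives $\nu(\emptyset)\le b(\psi)+t\sigma(\psi)$ for all $\psi$. It therefore suffices to construct such a pair with $\nu(\emptyset)$ large.

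Let $L=r^{-1}\{\log(1/t)+8\log\log(1/t)\}$, $\gamma=1-1/L$, and $D=\lceil2rL^2\rceil$. Expand
$$f(z)=\exp\Big(-L\,\frac{1+\gamma z}{1-\gamma z}\Big)=\sum_kf_kz^k.$$
Since $|f|\le1$ for $|z|<1/\gamma$, we have $|f_k|\le\gamma^k$. Put $\nu_k=f_k/L$ for $k<D$, and $h(z)=\sum_{k<D}\nu_kz^k$. Then $\sum|\nu_k|\le1$ and $\nu_0=e^{-L}/L\ge c\,t^{1/r}\log^{-9}(e/t)$.

Let $d=\lceil C_1L^3\rceil$ with $C_1$ large, $m_1=\lceil(q+1/L)d\rceil$, and $q_1=m_1/d$. Suppose that $|z-(1-q_1)|\le q_1+1/(2L)$. Then $\gamma|z|\le1-1/(2L)$, and $\gamma z$ lies in a disc with real diameter $[x_0,1]$, where $x_0=1-2q-O(1/L)$. On that disc,
$$\operatorname{Re}\frac{1+\gamma z}{1-\gamma z}\ge\frac{1+x_0}{1-x_0}=r-O(1/L).$$
The terms of $f$ with $k\ge D$ contribute at most $2Le^{-D/(2L)}$. Hence, for such $z$,
$$|h(z)|\le Ce^{-rL}.\tag{4}$$

Work on $d$ of the covariates, and let $\nu$ spread the mass $\nu_k$ evenly over the subsets of size $k$. Let $g(l,m)=\nu\{S:|S\cap[m]|=l\}$. For $|u|=|\zeta|=1$, put $a=1-q_1+q_1u\zeta$ and $b=1-q_1+q_1\zeta$. Then
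$$G(u,\zeta):=\sum_{l,m}\mathbb P(\mathrm{Bin}(d,q_1)=m)\,g(l,m)\,u^l\zeta^m=\sum_{k<D}\nu_k\,a^kb^{d-k}.$$
We bound $G$ in two cases.

- If $|1-\zeta|\le1/(4L)$, then $|a/b-a|\le1/(2L)$. So (4) gives $|G|=|b|^d|h(a/b)|\le Ce^{-rL}$.
- Otherwise, $|b|^2\le1-q_1(1-q_1)/(16L^2)$. So $|G|\le|b|^{d-D}\le e^{-rL}$ when $C_1$ is large.

Each coefficient of $G$ is therefore at most $Ce^{-rL}$ in absolute value. Since $m_1$ is a mode of $\mathrm{Bin}(d,q_1)$, it has probability at least $1/(d+1)$, and
$$\sum_l|g(l,m_1)|\le C(d+1)^2e^{-rL}.$$
The left side is the $\ell^1$ norm of the marginal of $\nu$ on $m_1$ coordinates. The bound thus also holds for every $m\le m_1$.

Let $\Lambda$ include each of the $d$ indices independently with a common probability drawn uniformly from $[0,1]$. Under $\Lambda$, the count $|S\cap[m]|$ is uniform on $\{0,\dots,m\}$. Using Hoeffding's inequality for the terms with $m>m_1$, we obtain
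$$\sum\frac{\tilde\nu^2}{\tilde\Lambda}=\sum_m\mathbb P(\mathrm{Bin}(d,q)=m)(m+1)\sum_lg(l,m)^2\le C(d+1)^5e^{-2rL}+(d+1)e^{-2d/L^2}.$$
For $C_1\ge r$, this is at most $CL^{15}t^2\log^{-16}(1/t)$, which is at most $t^2$ for small $t$. $\square$

### Proof of Theorem 4

Take independent uniform variables $U_j$, and let $R'=\{j\in M:U_j\le q/q_j\}$. This set can be computed from an incomplete record. Let $\mathcal A_j$ be the $\sigma$-field generated by $X,W,Y,M\cap[j]$, and $U_1,\dots,U_j$. By assumption,
$$|\mathbb P(j\in R'\mid\mathcal A_{j-1})-q|\le q\eta.$$

Fix a box and let $S=S_A(X)$, which is $\mathcal A_0$-measurable. In $|R'\cap S|$, replace the indicators one at a time, from the last index to the first, by independent $\mathrm{Bernoulli}(q)$ variables. Put $\delta_m=\max_{l\ge m}|\phi(l+1)-\phi(l)|$. When $i$ indicators have already been replaced, the next replacement changes the conditional mean of $\phi$ by at most $q\eta\,\mathbb E\,\delta_{\mathrm{Bin}(i,q)}$. Since $\sum_{i\ge0}\mathbb P(\mathrm{Bin}(i,q)=m)=1/q$ for every $m$,
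$$\big|\mathbb E[\phi(|R'\cap S|)\mid\mathcal A_0]-\mathbb E\phi(\mathrm{Bin}(|S|,q))\big|\le\eta\sum_m\delta_m\le2\eta\|\phi\|_*.$$

Now run Steps 2–4 of Algorithm 1 with $\psi_i(T)=\phi(|T\cap R_i'|)$, where $\phi$ comes from Lemma 2 with $t=\sqrt{p/n}+\eta$. By Lemma 3,
$$\mathbb EZ\le b_q(\phi)+C\|\phi\|_*\big(\sqrt{p/n}+\eta\big)\le C\varepsilon_q(t).$$
Inequality (2) and Proposition 1 complete the proof. $\square$
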